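# The most favorable designs for linear estimation, and the possible means of inverse sample covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In random-design linear regression, the minimax risk under any quadratic loss is a linear function of one matrix, the mean of the inverse sample covariance matrix. We ask which matrices arise in this way when the law of the covariates is arbitrary. With $n$ samples in dimension $d$, we show that the suitably whitened mean $B$ always satisfies $B\succ I_d$ and $\mathrm{Tr}[(B-I_d)^{-1}]\le n-d+1$, and that there is essentially no other constraint. For $n\ge d+2$, every such matrix is attained after multiplication by a bounded factor that depends only on $n-d$ and tends to $1$.

It follows that the smallest minimax risk for parameter estimation, among designs with covariance $\Sigma$, is equivalent to
$$\frac{\sigma^2}{n}\Big[\mathrm{Tr}\,\Sigma^{-1}+\frac{(\mathrm{Tr}\,\Sigma^{-1/2})^2}{n-d}\Big]$$
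as $n-d\to\infty$, uniformly in $d$ and $\Sigma$. Gaussian covariates, which are nearly optimal for prediction, can miss this value by an unbounded factor. In the proportional regime, we also identify the law of the leverage scores of optimal designs. The main difficulty is to construct such designs for nearly square data matrices, which we do with Gaussian mixtures having a staircase variance profile.

## 1 Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)\in\mathbf R^d\times\mathbf R$ such that
$$Y=\langle\beta^*,X\rangle+\xi,\qquad \mathbb E[\xi\mid X]=0,\qquad \mathbb E[\xi^2\mid X]\le\sigma^2 .$$
We call the law $P_X$ of $X$ the *design*, and assume that its covariance $\Sigma=\mathbb E[XX^\top]$ is finite and invertible. Given a positive definite matrix $A$, an estimator $\widehat\beta$ incurs the loss $\|A^{1/2}(\widehat\beta-\beta^*)\|^2$. The choice $A=\Sigma$ corresponds to prediction and $A=I_d$ to parameter estimation. Taking for $A$ the covariance of another population gives prediction under covariate shift.

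Let $\mathcal R_n(P_X,A)$ be the minimax expected loss, the supremum being over $\beta^*\in\mathbf R^d$ and the law of the noise. Mourtada [Mou22, Proposition 1, Theorem 1 and Section 2.4] showed that it is infinite unless $S_n=\sum_{i=1}^nX_iX_i^\top$ is almost surely invertible. In that case least squares is minimax, and
$$\mathcal R_n(P_X,A)=\sigma^2\,\mathbb E\,\mathrm{Tr}(AS_n^{-1})=\frac{\sigma^2}{n+1}\mathrm{Tr}\big(\widetilde A\,B_n(P_X)\big),\tag{1}$$
where
$$\widetilde A=\Sigma^{-1/2}A\Sigma^{-1/2},\qquad B_n(P_X)=(n+1)\,\Sigma^{1/2}\,\mathbb E[S_n^{-1}]\,\Sigma^{1/2}.$$
(That paper treats $A=\Sigma$ and $A=I_d$; a linear change of variables reduces any $A$ to $I_d$.) We call $B_n(P_X)$ the *inflation matrix* of the design, and say that it is finite when $S_n^{-1}$ exists and is integrable. It measures, direction by direction, how much the randomness of the design increases the variance. For centered Gaussian covariates it equals $\frac{n+1}{n-d-1}I_d$.

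For prediction, the most favorable design is known up to a small error. The risk is always at least $\sigma^2d/(n-d+1)$ [Mou22, Corollary 1], and Gaussian covariates give $\sigma^2d/(n-d-1)$. For estimation, it is observed in [Mou22, Section 2.4] that the convexity argument behind this bound breaks down. The lower bound obtained there is $\sigma^2\mathrm{Tr}(\Sigma^{-1})/n$, against a Gaussian risk of $\sigma^2\mathrm{Tr}(\Sigma^{-1})/(n-d-1)$. The whole effect of high dimension lies in the gap between these two quantities.

This raises a more basic question. Must a design pay the factor $n/(n-d)$ in every direction, or can it move this cost from some directions to others, and at what rate of exchange? In other words, *which matrices are inflation matrices?*

### 1.1 Summary of contributions

Our results on regression appear in Section 2.

1. We prove a lower bound on $\mathcal R_n(P_X,A)$ that depends on the design only through $\Sigma$ (Theorem 1). It requires no assumption, and reduces to $\sigma^2d/(n-d+1)$ when $A=\Sigma$.
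2. For all $\Sigma$ and $A$, this bound is attained up to a universal constant when $n\ge d+2$, and up to a factor $1+o(1)$ when $n-d\to\infty$, however slowly (Theorem 2).
3. When $d$ is proportional to $n$ and $\widetilde A$ is well conditioned, all asymptotically optimal designs have the same explicit distribution of leverage scores (Theorem 3). In contrast with prediction, these scores are in general uneven.

The second of these results rests on the answer to the question above, given in Section 3.

4. Up to the same factors, the inflation matrices are exactly the matrices $B\succ I_d$ with $\mathrm{Tr}[(B-I_d)^{-1}]\le n-d+1$ (Theorem 4). Most of the paper is devoted to constructing a design with a prescribed inflation matrix.

### 1.2 Related work

The closest work is [Mou22]. Our lower bound extends its leave-one-out computation, which is the case $R=I_d$ of Lemma 1 below. The inequality $\mathbb E[S_n^{-1}]\succeq(n\Sigma)^{-1}$ is the matrix Jensen inequality of [GR69], and the Gaussian formula is the mean of the inverse Wishart law [And03]. For a given design, minimax risks have since been characterized for quantiles of the loss [EME24] and, up to constants, under ellipsoidal constraints [PWX24]. See [LHL21, LZCF25] for covariate shift. Our concern is instead the optimization over the design, with the exact leading constant.

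In randomized linear algebra, the discrepancy between $\mathbb E[S_n^{-1}]$ and $(n\Sigma)^{-1}$ is called *inversion bias*. It is close to a scalar factor for sub-Gaussian and certain sparse sketches [DLDM21]. For row sampling it need not be scalar, and [NLLM25] describes it by a fixed-point equation when $n\gtrsim d\log d$, conditionally on an event of high probability. Similar equations govern resolvents of matrices with a variance profile and of Gaussian mixtures [HLN07, BC16]. These results analyze a given model. They do not control the unconditional mean of $S_n^{-1}$ when $n-d$ is small compared with $d$, and we do not use them.

The square roots in our formula are of the kind found in optimal allocation for stratified sampling [Ney34]. Here the resource being allocated is the $n-d+1$ residual degrees of freedom.

**Notation.** Throughout, $k=n-d+1$. We write $\preceq$ for the semidefinite order, $\|\cdot\|_F$ for the Frobenius norm and $\mathbf Y^+$ for the pseudo-inverse. The Euclidean norm is $\|\cdot\|$, and $\|Z\|_p=\mathbb E[|Z|^p]^{1/p}$ for a real random variable $Z$.

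## 2 Minimax estimation under the most favorable design

### 2.1 A leave-one-out identity and a distribution-independent lower bound

Replacing $X$ by $\Sigma^{-1/2}X$ does not change the inflation matrix, so we may study this matrix assuming that $\Sigma=I_d$. Draw one more sample $X_{n+1}$, and set
$$S=S_{n+1},\qquad S_{-i}=S-X_iX_i^\top,\qquad u_i=S^{-1/2}X_i,\qquad \ell_i=\|u_i\|^2 .$$
The $\ell_i$ are the *leverage scores*. We have $\sum_iu_iu_i^\top=I_d$ and hence $\sum_i(1-\ell_i)=k$. Moreover $\ell_i<1$ when $S_{-i}$ is invertible.

**Lemma 1.** *Assume that $\Sigma=I_d$ and that $B=B_n(P_X)$ is finite. For a symmetric matrix $R$, let*
$$T=S^{-1/2}RS^{1/2},\qquad z_i=\langle Tu_i,u_i\rangle-\frac{\mathrm{Tr}R}{k}(1-\ell_i).$$
*Then*
$$\mathrm{Tr}(R^2B)=\mathrm{Tr}(R^2)+\frac{(\mathrm{Tr}R)^2}{k}+\mathbb E\Big[\frac12\|T-T^\top\|_F^2+\sum_{i=1}^{n+1}\frac{z_i^2}{1-\ell_i}\Big].\tag{2}$$

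*Proof.* Let $q_i=\langle S_{-i}^{-1}RX_i,RX_i\rangle$. Since $X_i$ is isotropic and independent of $S_{-i}$, we have $\mathbb E\sum_iq_i=\mathrm{Tr}(R^2B)$. The Sherman–Morrison formula gives
$$q_i=\|Tu_i\|^2+\frac{\langle Tu_i,u_i\rangle^2}{1-\ell_i}.\tag{3}$$
As $T$ is similar to $R$, the first terms add up to $\|T\|_F^2=\mathrm{Tr}(R^2)+\frac12\|T-T^\top\|_F^2$. Also $\sum_i\langle Tu_i,u_i\rangle=\mathrm{Tr}R$, so $\sum_iz_i=0$. The second terms therefore add up to $(\mathrm{Tr}R)^2/k+\sum_iz_i^2/(1-\ell_i)$. ∎

The proof splits the loss matrix $R^2$ evenly between the two sides of $S_{-i}^{-1}$, which removes any need for matrix convexity. Taking $R=\widetilde A^{1/2}$ and using (1) gives the following bound.

**Theorem 1 (Lower bound).** *For every design, every $A\succ0$ and every $n\ge d$,*
$$\mathcal R_n(P_X,A)\ \ge\ \Psi_n(\Sigma,A):=\frac{\sigma^2}{n+1}\Big[\mathrm{Tr}\,\widetilde A+\frac{(\mathrm{Tr}\,\widetilde A^{1/2})^2}{n-d+1}\Big].$$

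### 2.2 Matching upper bound

**Theorem 2.** *There is a bounded numerical sequence $(c_m)_{m\ge2}$, with $c_m\to1$, such that for all $d\ge1$, $n\ge d+2$ and $\Sigma,A\succ0$,*
$$\Psi_n(\Sigma,A)\ \le\ \inf_{P_X:\ \mathbb E[XX^\top]=\Sigma}\mathcal R_n(P_X,A)\ \le\ c_{n-d}\,\Psi_n(\Sigma,A).$$

*Proof.* Let
$$R=k\,\widetilde A^{1/2}/\mathrm{Tr}(\widetilde A^{1/2}).\tag{4}$$
Since $\mathrm{Tr}R=k$, Theorem 4 below provides a design with covariance $\Sigma$ and inflation matrix $c_{n-d}(I_d+R^{-1})$. By (1), its risk is $c_{n-d}\Psi_n(\Sigma,A)$. ∎

**Remark 1 (Comparison with Gaussian design).** Let $d_{\rm eff}=(\mathrm{Tr}\,\widetilde A^{1/2})^2/\mathrm{Tr}\,\widetilde A\in[1,d]$. As $n-d\to\infty$, the ratio of the optimal risk to the Gaussian risk is equivalent to
$$1-\frac{d-d_{\rm eff}}{n}.$$
Thus Gaussian covariates are asymptotically optimal if and only if $d-d_{\rm eff}=o(n)$. In particular $\sigma^2\mathrm{Tr}(\Sigma^{-1})/(n-d+1)$ is not a valid lower bound for estimation.

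For example, if $\widetilde A$ has eigenvalues $j^{-2}$ and $d\to\infty$, then $d_{\rm eff}\asymp\log^2d$. The best random design matches the fixed-design risk $\sigma^2\mathrm{Tr}(\widetilde A)/n$ as soon as $n-d\gg\log^2d$, whereas Gaussian covariates need $n\gg d$.

### 2.3 Leverage scores of favorable designs

Designs that are asymptotically optimal for prediction have asymptotically constant leverage scores [Mou22, Corollary 2]. This is the case $A=\Sigma$ of the next result, proved in Section 5.2.

**Theorem 3.** *Consider a sequence of problems in which $d/n\to\gamma\in(0,1)$, the condition number of $\widetilde A$ stays bounded, and $\mathcal R_n(P_X,A)/\Psi_n(\Sigma,A)\to1$. Let $r_1,\dots,r_d$ be the eigenvalues of the matrix (4). Then, for every continuous function $\varphi$ on $[0,1]$,*
$$\mathbb E\,\varphi(\ell_1)-\frac1{n+1}\sum_{j=1}^d(1+r_j)\,\varphi\Big(\frac1{1+r_j}\Big)\longrightarrow0 .$$

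The leverage scores of an optimal design are thus distributed as if $1+r_j$ of the $n+1$ samples were devoted to the $j$-th eigendirection of $\widetilde A$, and shared one unit of leverage equally.

## 3 The possible inflation matrices at all aspect ratios

Let $\mathcal B_{n,d}$ be the set of finite inflation matrices of designs on $\mathbf R^d$, and let
$$\mathcal C_{n,d}=\big\{B\succ I_d:\ \mathrm{Tr}[(B-I_d)^{-1}]\le n-d+1\big\}.$$

**Theorem 4.** *There is a bounded numerical sequence $(c_m)_{m\ge2}$, with $c_m\to1$, such that for all $d\ge1$ and $n\ge d+2$,*
$$c_{n-d}\,\mathcal C_{n,d}\ \subset\ \mathcal B_{n,d}\ \subset\ \mathcal C_{n,d}.$$
*Each matrix of the left-hand set is attained by a finite mixture of centered Gaussian densities, whose covariance $\Sigma$ can be prescribed.*

*Proof of the second inclusion.* Let $H=B_n(P_X)-I_d$. By Lemma 1, $\mathrm{Tr}(R^2H)\ge(\mathrm{Tr}R)^2/k$ for every symmetric $R$. Rank-one matrices $R$ show that $H\succeq I_d/k$, and then $R=H^{-1}$ gives $\mathrm{Tr}(H^{-1})\le k$. ∎

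The bound of [Mou22] says that the *arithmetic* mean of the eigenvalues of $B_n(P_X)-I_d$ is at least $d/k$. Theorem 4 says that their *harmonic* mean is at least $d/k$, and that this is essentially the only restriction. For instance, one can remove the inflation from any $o(n-d)$ directions while keeping the Gaussian value, to first order, in all the others.

**Remark 2 (The condition $n\ge d+2$).** If $d\ge2$ and $n\le d+1$, then $\mathcal B_{n,d}$ is empty. It suffices to consider $n=d+1$. Condition on $X_4,\dots,X_n$ and project $X_1,X_2,X_3$ on a plane orthogonal to them. Cut a centered disc of probability at least $1/2$ into $q$ equal sectors. By convexity, the three projections fall in the same sector with probability at least $1/(8q^2)$, and then $\lambda_{\min}(S_n)=O(q^{-2})$. Hence $1/\lambda_{\min}(S_n)$ is not integrable.

Call *diagonal mixture* a finite mixture of centered Gaussian laws with positive definite diagonal covariances. By sign symmetry, its inflation matrix is diagonal, with entries $(n+1)\Sigma_{jj}\,\mathbb E[(S_n^{-1})_{jj}]$. The first inclusion of Theorem 4 is deduced in Section 5.1 from the following result.

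**Proposition 1.** *For every $\varepsilon_0>0$ there is $k_0$ with the following property. If $k\ge k_0$ and $a_1,\dots,a_d>0$ satisfy $\sum_ja_j\le k$, then some diagonal mixture satisfies*
$$B_n(P_X)\preceq(1+\varepsilon_0)\,\mathrm{diag}(1+1/a_j).$$

**Idea of the proof.** Suppose that $s$ coordinates share the same value $a$, and that $s(1+a)$ Gaussian samples are supported on these coordinates alone. Their inflation is then about $1+1/a$. Doing this for all coordinates uses $d+\sum_ja_j$ samples, which explains the constraint. There are two obstacles to making this a proof.

First, the number of samples falling in a block is random, with fluctuations that can be of order $\sqrt d$. When $n-d\ll\sqrt d$, some block typically receives fewer samples than its dimension. We therefore use separate blocks only for the first $O(k)$ coordinates. The others are arranged in levels of geometrically growing size. Each level but the last is deliberately undersampled, and the directions it leaves undetermined are passed to the next one. The inflation is then set by the variances of the levels, and is insensitive to the exact counts.

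Second, this design is singular with positive probability, so its risk is infinite. The probability of singularity is small in terms of $k$, but need not be small in terms of $n$. We add a sequence of Gaussian perturbations, one for each level, so that the cost of a failure at a given level is outweighed by its probability.

## 4 Proof of Proposition 1

### 4.1 Gaussian preliminaries

Let $p\ge1$ be an integer, and let $\mu(a)=\|\chi^2_a\|_p$. The explicit moments of chi-square variables give
$$a\le\mu(a)\le a+2p,\qquad \|1/\chi^2_{a+1}\|_p\le\frac1{a-2p}\quad(a>2p).\tag{5}$$
If $g$ is a standard Gaussian vector and $Q\succeq0$, Minkowski's inequality gives
$$\|\langle Qg,g\rangle\|_p\le2p\,\mathrm{Tr}\,Q.\tag{6}$$
The next lemma is a standard argument from smoothed analysis; see [SST06].

**Lemma 2.** *Let $\mathbf Y=\mathbf Z+\sqrt\delta\,\mathbf G$ be an $a\times b$ matrix with $a\ge b$, where $\mathbf G$ has independent standard Gaussian entries and is independent of $\mathbf Z$. Each diagonal entry of $(\mathbf Y^\top\mathbf Y)^{-1}$ is stochastically dominated by $1/(\delta\chi^2_{a-b+1})$, with equality in law if $\mathbf Z=0$.*

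*Proof.* The reciprocal of this entry is the squared distance from one column to the span of the others. Given $\mathbf Z$ and the other columns, it is $\delta$ times a noncentral $\chi^2_{a-b+1}$ variable, which dominates the central one. ∎

### 4.2 Staircase matrices

Let $0\le r<J$ and $0<D_r<\dots<D_J=d$ be integers, and let $\Pi_l$ be the projection on the first $D_l$ coordinates. Consider a matrix $\mathbf Y$ with $d$ columns, made of independent blocks of rows $\mathbf Y_r,\dots,\mathbf Y_J$ such that:

- $\mathbf Y_r=\mathbf Y_r\Pi_r$ has rank $D_r-\kappa_r$ almost surely, for a fixed $\kappa_r\ge0$;
- for $l>r$, the block $\mathbf Y_l$ has $n_l\ge1$ independent rows with law $\mathcal N(0,v_l\Pi_l)$.

For $l>r$, define
$$f_l=\kappa_{l-1}+D_l-D_{l-1},\qquad\kappa_l=f_l-n_l,\qquad\pi_l=\prod_{r<t<l}\frac{\kappa_t}{f_t}.$$
Thus $f_l$ counts the unknowns presented to block $l$, and $\kappa_l$, when positive, those it leaves undetermined.

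**Lemma 3.** *Assume that $\kappa_l>2p$ for $r<l<J$ and that $\kappa_J<-2p$. Then $\mathbf Y^\top\mathbf Y$ is almost surely invertible, and for $r<j\le J$,*
$$\big\|\mathrm{Tr}\big(\Pi_j(\mathbf Y^\top\mathbf Y)^{-1}\big)\big\|_p\le\Gamma^2\Lambda\,\frac{f_j+2p}{\pi_j}\Big(f_j^{-1/2}+\sum_{l=j}^J|\kappa_l|^{-1/2}\Big)^2,\tag{7}$$
*where*
$$\Gamma=\prod_{l>r}\Big(1-\frac{2p}{|\kappa_l|}\Big)^{-1},\qquad\Lambda=2p\,\big\|\,\|\mathbf Y_r^+\|_F^2\,\big\|_p+\sum_{l>r}\frac{\pi_l}{v_l}.$$

*Proof.* **A left inverse.** Let $V_l$ be the range of $\Pi_l$, and write $V\ominus V'$ for the orthogonal complement of $V'$ in $V$. Set $K_r=V_r\cap\ker\mathbf Y_r$ and, for $l>r$,
$$F_l=K_{l-1}\oplus(V_l\ominus V_{l-1}),\qquad K_l=F_l\cap\ker\mathbf Y_l .$$
Almost surely $\dim F_l=f_l$, $\dim K_l=\kappa_l$ for $l<J$, and $K_J=\{0\}$. For a vector $y=(y_r,\dots,y_J)$, split like the rows of $\mathbf Y$, define
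$$b_r=\mathbf Y_r^+y_r,\qquad b_l=b_{l-1}+\zeta_l,\qquad\zeta_l=(\mathbf Y_l|_{F_l})^+(y_l-\mathbf Y_lb_{l-1})\in F_l\ominus K_l .$$
By induction $b_l\in V_l\ominus K_l$. In particular, $b_{l-1}$ is orthogonal to $F_l$.

Suppose that $y=\mathbf Y\beta$. Then $\Pi_r\beta-b_r\in K_r$. If $\Pi_{l-1}\beta-b_{l-1}\in K_{l-1}$, then $\Pi_l\beta-b_{l-1}$ lies in $F_l$ and $\zeta_l$ is its projection on $F_l\ominus K_l$, so that $\Pi_l\beta-b_l\in K_l$. Hence $b_J=\beta$, and the linear map $L:y\mapsto b_J$ is a left inverse of $\mathbf Y$.

The Gauss–Markov theorem gives $(\mathbf Y^\top\mathbf Y)^{-1}\preceq LL^\top$. From now on, let $y$ be standard Gaussian and independent of $\mathbf Y$. By conditional Jensen, the left-hand side of (7) is at most $\big\|\,\|\Pi_jb_J\|^2\big\|_p$.

**Size of the increments.** Let $\mathcal F_l$ be generated by $(\mathbf Y_t,y_t)_{t\le l}$, and let $\tau_l=1/v_l+\|b_{l-1}\|^2$. Condition on $\mathcal F_{l-1}$. The map $G_l=v_l^{-1/2}\mathbf Y_l|_{F_l}$ is a standard Gaussian matrix. Since $b_{l-1}\perp F_l$, we have $y_l-\mathbf Y_lb_{l-1}=\sqrt{v_l\tau_l}\,g_l$, with $g_l$ standard Gaussian and independent of $G_l$. Therefore
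$$\zeta_l=\sqrt{\tau_l}\,G_l^+g_l=\sqrt{\tau_lZ_l}\;\omega_l,\qquad Z_l=\|G_l^+g_l\|^2,\quad\|\omega_l\|=1 .$$
By Lemma 2 and rotation invariance, $Z_l$ is distributed as a ratio $\chi^2_{\min(n_l,f_l)}/\chi^2_{|\kappa_l|+1}$ of independent variables. In particular, it is independent of $\mathcal F_{l-1}$. By (5),
$$\|Z_l\|_p\le\frac{\mu(f_l)}{|\kappa_l|-2p},\qquad\text{and}\qquad 1+\|Z_l\|_p\le\frac{f_l}{\kappa_l-2p}\quad\text{if }l<J.\tag{8}$$
Orthogonality gives $\|b_l\|^2=\|b_{l-1}\|^2+\tau_lZ_l$. Hence $\tau_l$ is a function of $\|b_r\|,Z_{r+1},\dots,Z_{l-1}$, and $\tau_{l+1}\le1/v_{l+1}+\tau_l(1+Z_l)$. Using (6) for $b_r$ and then (8), we obtain by induction
$$\pi_l\|\tau_l\|_p\le\Lambda\prod_{r<t<l}\Big(1-\frac{2p}{\kappa_t}\Big)^{-1}.\tag{9}$$

**Direction of the increments.** Given $\mathcal F_{t-1}$ and $Z_t$, rotation invariance shows that $\omega_t$ is a uniform unit vector of $F_t$ and that $K_t$ is a uniform subspace of $F_t$. This remains true if we also condition on $Z_{t+1},\dots,Z_J$, which are independent of $\mathcal F_t$.

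For a subspace $F$, let $\psi(F)=\mathbb E\|\Pi_jg_F\|^{2p}$, where $g_F$ is standard Gaussian on $F$. Then $\psi(F_j)=\mu(f_j)^p$, and $\psi(F_{t+1})=\psi(K_t)$ for $j\le t<J$. Under the conditioning above, $\|\Pi_j\omega_t\|^{2p}$ has mean $\psi(F_t)/\mu(f_t)^p$, and $\psi(K_t)$ has mean $\psi(F_t)\mu(\kappa_t)^p/\mu(f_t)^p$. Applying the first identity at $t=l$ and the second at $t=l-1,\dots,j$, we get for $l\ge j$
$$\big\|\,\|\Pi_j\zeta_l\|^2\big\|_p=\|\tau_l\|_p\,\|Z_l\|_p\,\frac{\mu(f_j)}{\mu(f_l)}\prod_{t=j}^{l-1}\frac{\mu(\kappa_t)}{\mu(f_t)}\le\Gamma^2\Lambda\,\frac{f_j+2p}{\pi_j|\kappa_l|},$$
where we used (5), (8) and (9). In addition, $\big\|\,\|b_{j-1}\|^2\big\|_p\le\|\tau_j\|_p\le\Gamma\Lambda/\pi_j$. Minkowski's inequality in $L^{2p}$, applied to $\Pi_jb_J=b_{j-1}+\sum_{l\ge j}\Pi_j\zeta_l$, gives (7). ∎

### 4.3 Construction of the design

Let $\varepsilon$ be the reciprocal of a large integer, and let $p=16/\varepsilon$. We prove Proposition 1 with a factor $1+O(\varepsilon)$, for $k$ large in terms of $\varepsilon$. In the rest of Section 4:

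- the constants in $O(\cdot)$ are absolute;
- $C$ denotes constants depending only on $\varepsilon$;
- $o(1)$ refers to $k\to\infty$ with $\varepsilon$ fixed, uniformly in all other parameters and indices.

After reordering the $a_j$ and multiplying them by $1-10\varepsilon$, we may assume that
$$a_1\ge\dots\ge a_d,\qquad\sum_ja_j\le(1-10\varepsilon)k .$$

**Levels.** Let $J\ge0$ be the smallest integer such that $d(1+\varepsilon)^{-J}\le\varepsilon^{-7}k$. Set
$$D_l=\lceil d(1+\varepsilon)^{l-J}\rceil\quad(0\le l\le J),\qquad M_l=k(1+\varepsilon)^l,\quad\delta_l=e^{-\sqrt{M_l}}\quad(l\ge0).$$
Level $0$ consists of the first $D_0\le\varepsilon^{-7}k$ coordinates. For $1\le l\le J$, level $l$ consists of the next $d_l=D_l-D_{l-1}$ coordinates. From the definition of $J$,
$$\tfrac12\varepsilon^{-6}M_l\le d_l\le D_l\le CM_l,\qquad d_1\le2\varepsilon D_0,\qquad\frac{d_l}{d_{l-1}}=1+\varepsilon+O(1/M_l)\quad(l\ge2).\tag{10}$$
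Write $\alpha_0=\sum_{j\le D_0}a_j$ and $\alpha_1=\sum_{j>D_0}a_j$.

**Samples of level $0$.** For $j\le D_0$, let $\bar a_j=\min(\varepsilon^8\lceil\varepsilon^{-8}a_j\rceil,1/\varepsilon)$, so that $1+1/\bar a_j\le(1+\varepsilon)(1+1/a_j)$. The values of $\bar a_j$ divide level $0$ into at most $\varepsilon^{-9}$ *classes*. For a class $I$, with common value $\bar a_I$ and coordinate projection $\Pi_I$, set
$$m_I=|I|(1+\bar a_I)+k^{7/8}.$$
With probability $m_I/n$, a sample is drawn from $\mathcal N(0,(k/m_I)\Pi_I)$, and is said to have level $0$. The expected number $\bar N_0=\sum_Im_I$ of such samples satisfies
$$0\le\bar N_0-D_0\le\alpha_0+2\varepsilon k.\tag{11}$$

**Samples of higher levels.** Suppose that $J\ge1$. Let $\bar N_l=D_l-\varepsilon^2d_l$ for $1\le l<J$, and $\bar N_J=n$. By (10) and (11), $m_l:=\bar N_l-\bar N_{l-1}=(1+O(\varepsilon))d_l$. Define
$$w_0=k,\qquad w_l=\varepsilon w_{l-1}+d_l\,a_{D_{l-1}},\qquad\rho=\Big(\frac1{\varepsilon^2}+\frac1{1+\varepsilon}\Big)^{-1},\qquad v_l=\frac{\rho^l}{w_l}.$$
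With probability $m_l/n$, a sample has level $l$ and is drawn from $\mathcal N(0,v_l\Pi_l)$.

By (10) and monotonicity of $(a_j)$, we have $d_1a_{D_0}\le2\varepsilon k$. For $l\ge2$, $d_la_{D_{l-1}}$ is at most $1+2\varepsilon$ times the sum of the $a_j$ over level $l-1$. Hence $W=\sum_{l=1}^Jw_l$ satisfies $(1-\varepsilon)W\le\alpha_1+5\varepsilon k$, and so
$$\varepsilon k\le W\le\alpha_1+6\varepsilon k\le k-1.\tag{12}$$
It follows from the definitions and (12) that
$$v_{l+1}\le\varepsilon v_l,\qquad v_l\ge\rho^l/k\ge M_l^{-C},\qquad d_1v_1\le C.\tag{13}$$

If $J=0$, the probability $1-\bar N_0/n$, which is nonnegative by (11), is given to the zero vector. We say that these samples have level $1$, and set $\Pi_1=I_d$ and $\bar N_1=n$. In all cases, let $J'=\max(J,1)$.

**Perturbations.** For each $1\le l\le J'$, add an independent $\mathcal N(0,\delta_l\Pi_l)$ vector to every sample of level at most $l$. The resulting law $P_X$ is a diagonal mixture, and
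$$n\Sigma=k\Pi_0+\sum_{l=1}^Jm_lv_l\Pi_l+\sum_{l=1}^{J'}\bar N_l\delta_l\Pi_l .$$
By (10) and (13), the diagonal entries of $n\Sigma$ are $(1+o(1))k$ on level $0$, and $(1+O(\varepsilon))d_jv_j$ on level $j\ge1$.

**Reduction to a trace bound.** Call *cell* either a class or one of the levels $1,\dots,J$. For a cell $I$, let
$$t_I=\frac{|I|}{k}\Big(1+\frac1{\bar a_I}\Big)\ \text{ if $I$ is a class},\qquad t_I=d_j\rho^{-j}\ \text{ if $I$ is level }j .$$
We have $t_I\ge|I|/k$, and the $t_I$ of the cells contained in levels $0,\dots,l$ add up to at most $M_l^C$. We will prove that
$$\mathbb E\,\mathrm{Tr}(\Pi_IS_n^{-1})\le(1+O(\varepsilon))\,t_I\quad\text{for every cell }I.\tag{14}$$

This implies Proposition 1. Indeed, the diagonal entries of $\mathbb E[S_n^{-1}]$ are constant on each cell, by symmetry. Up to a factor $1+O(\varepsilon)$, the $i$-th entry of $B_n(P_X)$ is then at most $1+1/\bar a_i$ if $i$ is in level $0$. If $i$ is in level $j\ge1$, the corresponding bound is
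$$d_jv_j\rho^{-j}=d_j/w_j\le1/a_{D_{j-1}}\le1/a_i .$$

### 4.4 Control under typical counts

For $0\le r\le J'$, let $\mathbf X_{(r)}$ be the $n\times d$ data matrix that includes only the perturbations of index $l\le r$. Let $S_{(r)}=\mathbf X_{(r)}^\top\mathbf X_{(r)}$, so that $S_{(J')}=S_n$. The *label* of a sample is the mixture component it is drawn from.

Let $n_I$ be the number of samples attached to the class $I$, and $N_l$ the number of samples of level at most $l$. Define the events
$$\mathcal E_r=\big\{|N_l-\bar N_l|\le M_l^{5/6}\text{ for }r\le l<J\big\}\quad(1\le r\le J'),$$
$$\mathcal E_0=\mathcal E_1\cap\big\{|n_I-m_I|\le k^{5/6}\text{ for all classes }I\big\}.$$
The event $\mathcal E_{J'}$ always holds. The counts $N_l$ and $n_I$ are binomial, with means at most $CM_l$ and $Ck$. Bernstein's inequality therefore gives
$$\mathbb P(\mathcal E_r^c)\le C\sum_{l\ge r}\exp(-M_l^{2/3}/C)\le\delta_{r+1}^4.\tag{15}$$

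**Lemma 4.** *Condition on labels for which $\mathcal E_r$ holds. Then $S_{(r)}$ is almost surely invertible and, for every cell $I$,*
$$\big\|\mathrm{Tr}(\Pi_IS_{(r)}^{-1})\big\|_p\le\begin{cases}(1+O(\varepsilon))\,t_I&\text{if }r=0,\\ M_r^C\,\delta_r^{-1}\,t_I&\text{if }1\le r\le J'.\end{cases}$$

*Proof.* For $r=J'$, Lemma 2 and (5) give the bound $|I|/\delta_r\le kt_I/\delta_r$.

Next let $I$ be a class, and let $S_I$ be the $|I|\times|I|$ Gram matrix formed from its unperturbed samples. By Lemma 2 and (5), on $\mathcal E_0$,
$$\|\mathrm{Tr}\,S_I^{-1}\|_p\le\frac{|I|}k\cdot\frac{|I|(1+\bar a_I)+k^{7/8}}{|I|\bar a_I+k^{7/8}-k^{5/6}-2p}\le(1+o(1))\,t_I.\tag{16}$$
Since $S_{(0)}\succeq S_I\oplus0$, we have $\mathrm{Tr}(\Pi_IS_{(0)}^{-1})\le\mathrm{Tr}\,S_I^{-1}$ whenever $S_{(0)}$ is invertible. If $J=0$, then $S_{(0)}$ is the direct sum of the $S_I$, and the proof is complete.

Assume now that $0\le r<J$. We apply Lemma 3 to $\mathbf X_{(r)}$. The first block $\mathbf Y_r$ consists of the samples of level at most $r$. For $l>r$, the block $\mathbf Y_l$ consists of the samples of level $l$, which are unperturbed in $\mathbf X_{(r)}$. Let $\Lambda_r=2p\,\big\|\,\|\mathbf Y_r^+\|_F^2\,\big\|_p$.

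- If $r=0$, then $\kappa_0=0$ and $\kappa_l=D_l-N_l+(N_0-D_0)$. On $\mathcal E_0$, we have $0\le N_0-D_0\le\alpha_0+3\varepsilon k-1$. Hence $-\kappa_J\ge k-\alpha_0-3\varepsilon k\ge W$ by (12). Summing (16) over the classes gives $\Lambda_0\le C$.
- If $r\ge1$, then $N_r<D_r$, and $\mathbf Y_r$ has rank $N_r$ because of the perturbation of index $r$. Thus $\kappa_l=D_l-N_l$ for $l\ge r$, and $-\kappa_J=k-1\ge W$. Lemma 2, applied to the transpose of the first $D_r$ columns of $\mathbf Y_r$, gives $\Lambda_r\le CM_r/\delta_r$.

In both cases, for $\max(r,1)\le l<J$, we can write $\kappa_l=\varepsilon^2d_l(1+\theta_l)$. By (10),
$$|\theta_l|\le\frac{k+M_l^{5/6}}{\varepsilon^2d_l}\le2\varepsilon^4\big((1+\varepsilon)^{-l}+M_l^{-1/6}\big),\qquad\text{so that}\quad\sum_l|\theta_l|=O(\varepsilon^3).$$
The assumptions of Lemma 3 therefore hold, with $\Gamma=1+o(1)$ and $f_j+2p=(1+O(\varepsilon))d_j$. For $\max(r,1)<l<J$,
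$$\frac{f_l}{\kappa_l}=\frac{\varepsilon^{-2}+(1+\theta_{l-1})\,d_{l-1}/d_l}{1+\theta_l}=\rho^{-1}\big(1+O(|\theta_{l-1}|+|\theta_l|+1/M_l)\big).$$
If $r=0$ and $J>1$, we also have $f_1/\kappa_1=\rho^{-1}(1+O(\varepsilon^2))$. These errors are summable, so that uniformly in $l$,
$$\pi_l=(1+O(\varepsilon))\rho^{\,l-r-1},\qquad\text{and hence}\qquad\Lambda\le\Lambda_r+(1+O(\varepsilon))\rho^{-r-1}W .$$
Finally, $\kappa_l\ge\varepsilon^{-4}M_l/4$ for $r<l<J$, which gives
$$f_j^{-1/2}+\sum_{l=j}^J|\kappa_l|^{-1/2}\le O(\varepsilon)k^{-1/2}+W^{-1/2}\le(1+O(\varepsilon))W^{-1/2}.$$
Substituting these estimates in (7), we find that for $r<j\le J$,
$$\big\|\mathrm{Tr}(\Pi_jS_{(r)}^{-1})\big\|_p\le(1+O(\varepsilon))\Big(1+\frac{\Lambda_r}{W}\Big)d_j\rho^{-j}.\tag{17}$$

Since $W\ge\varepsilon k$, this proves the lemma for the levels $j>r$. For $r=0$, the classes are covered by (16). For $r\ge1$, the remaining cells satisfy $\Pi_I\preceq\Pi_{r+1}$. For them we use (17) with $j=r+1$, together with $d_{r+1}\rho^{-r-1}\le M_r^C$ and $t_I\ge1/k$. ∎

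### 4.5 Conclusion of the proof

Let $\Delta_l=\mathbf X_{(l)}-\mathbf X_{(l-1)}$. For $0\le r\le J'$, define
$$\mathcal A_r=\mathcal E_r\cap\Big\{\sum_{l>r}\big\|\Delta_lS_{(r)}^{-1/2}\big\|_F\le\varepsilon\Big\}.$$
On $\mathcal A_r$, the triangle inequality gives $S_n\succeq(1-\varepsilon)^2S_{(r)}$. The event $\mathcal A_{J'}$ always holds.

Let $r<l\le J'$, and condition on labels for which $\mathcal E_r$ holds. The matrix $\Delta_l$ is independent of $S_{(r)}$. It has $N_l\le CM_l$ nonzero rows, which are independent with law $\mathcal N(0,\delta_l\Pi_l)$. By (6) and Lemma 4,
$$\Big\|\,\big\|\Delta_lS_{(r)}^{-1/2}\big\|_F^2\Big\|_p\le2p\,\delta_lN_l\,\big\|\mathrm{Tr}(\Pi_lS_{(r)}^{-1})\big\|_p\le M_l^C\,\frac{\delta_l}{\delta_r}\le M_l^C\,\delta_l^{\varepsilon/3}.$$
The last step uses $\sqrt{M_r}\le(1-\varepsilon/3)\sqrt{M_l}$. The sum in the definition of $\mathcal A_r$ thus has $L^{2p}$ norm at most
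$$\sum_{l>r}M_l^C\,\delta_l^{\varepsilon/6}\le\varepsilon\,\delta_{r+1}^{\varepsilon/8}.$$
Since $2p=32/\varepsilon$, Markov's inequality and (15) give $\mathbb P(\mathcal A_r^c)\le2\delta_{r+1}^4$.

We now decompose according to the first $r$ for which $\mathcal A_r$ holds. By the Cauchy–Schwarz inequality and Lemma 4,
$$\begin{aligned}(1-\varepsilon)^2\,\mathbb E\,\mathrm{Tr}(\Pi_IS_n^{-1})&\le\mathbb E\big[\mathrm{Tr}(\Pi_IS_{(0)}^{-1})\mathbf 1_{\mathcal E_0}\big]+\sum_{r=1}^{J'}\big\|\mathrm{Tr}(\Pi_IS_{(r)}^{-1})\mathbf 1_{\mathcal E_r}\big\|_2\,\mathbb P(\mathcal A_{r-1}^c)^{1/2}\\&\le\Big(1+O(\varepsilon)+\sqrt2\sum_{r\ge1}M_r^C\delta_r\Big)t_I .\end{aligned}$$
The last sum is $o(1)$. This proves (14), and with it Proposition 1. ∎

## 5 Remaining proofs

### 5.1 Proof of the first inclusion in Theorem 4

An orthogonal change of variables conjugates the inflation matrix. Multiplying an isotropic vector by $\Sigma^{1/2}$ leaves it unchanged. It therefore suffices to treat
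$$B=\mathrm{diag}(1+1/a_j),\qquad a_1\ge\dots\ge a_d>0,\qquad\sum_ja_j\le k .$$

**Bounded values of $n-d$.** Let $m\ge2$ be an integer such that Proposition 1 holds with $\varepsilon_0=1$ whenever $n-d\ge m$. Suppose that $2\le n-d<m$. Then $a_j\le m/j$ and $n+1\le d+m$. We claim that some diagonal mixture satisfies $B_n(P_X)\preceq3mB$.

If $d\le2m$, the standard Gaussian law has this property. Otherwise, apply Proposition 1 to the first $d-m$ coordinates, with the same $n$, and append $m$ independent standard Gaussian coordinates. For an appended coordinate $j$, the entry $(S_n^{-1})_{jj}$ has law $1/\chi^2_k$. Its inflation is thus
$$\frac{n+1}{n-d-1}\le d+m\le3j\le\frac{3m}{a_j}.$$

It remains to bound the effect on the first coordinates. Suppose that a standard Gaussian column $g$ is appended to an $n\times d'$ matrix $\mathbf X$ of full column rank. The upper left block of the new inverse Gram matrix is
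$$(\mathbf X^\top\mathbf X)^{-1}+\frac{(\mathbf X^+g)(\mathbf X^+g)^\top}{\|g-\mathbf X\mathbf X^+g\|^2}.$$
Given $\mathbf X$, the numerator and denominator are independent, so the conditional mean is $\frac{n-d'-1}{n-d'-2}(\mathbf X^\top\mathbf X)^{-1}$. The $m$ appended columns therefore multiply the inflation of the first coordinates by $\frac{n-d+m-1}{n-d-1}\le m+1$. As $2(m+1)\le3m$, the claim follows.

Combining this with Proposition 1, and slightly increasing the constants, we obtain a bounded sequence $c_{n-d}\to1$ and a diagonal mixture $P$ such that $B_n(P)\prec B':=c_{n-d}B$.

**From inequality to equality.** Rescale the coordinates so that $P$ is isotropic. Let $\gamma_j^*=B'_{jj}/B_n(P)_{jj}-1>0$, and let $\mathcal Q=\prod_j[\gamma_j^*/2,2\gamma_j^*]$. For $\gamma\in\mathcal Q$ and $s\in(0,1)$, consider
$$P_{s,\gamma}=(1-s)P+s\,\mathcal N\big(0,\mathrm{diag}(\gamma)/s\big).$$
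Let $U_j(s,\gamma)$ be the value of $(n+1)\mathbb E[(S_n^{-1})_{jj}]$ under this law. Its inflation matrix has entries $(1-s+\gamma_j)U_j(s,\gamma)$.

All components of these mixtures have covariance at least $\delta I_d$, for some $\delta>0$ independent of $s$ and $\gamma$. Given the labels, Lemma 2 shows that $(S_n^{-1})_{jj}$ is dominated by $1/(\delta\chi^2_k)$, which is integrable since $k\ge3$. By uniform integrability, $U_j(s,\gamma)$ is continuous in $\gamma$. The new component appears in the sample with probability at most $ns$, so $U_j(s,\gamma)\to B_n(P)_{jj}$ as $s\to0$, uniformly on $\mathcal Q$.

For small $s$, the continuous map $\gamma\mapsto\big(B'_{jj}/U_j(s,\gamma)-1+s\big)_j$ thus sends $\mathcal Q$ into itself. By Brouwer's theorem it has a fixed point, at which $B_n(P_{s,\gamma})=B'$. ∎

### 5.2 Proof of Theorem 3

We whiten the design and use the notation of Lemma 1, with $R$ given by (4). The eigenvalues $r_j$ are bounded away from $0$ and $\infty$, and $\mathrm{Tr}R=k$. In this proof, constants may depend on these bounds and on the limit of $d/n$. With $H=B-I_d$, the assumption reads
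$$\eta:=\mathrm{Tr}(R^2H)-k=o(n).$$
In particular $\mathrm{Tr}H=O(n)$. Let $h_i=\langle S_{-i}^{-1}X_i,X_i\rangle=\ell_i/(1-\ell_i)$.

**Consequences of near-equality.** Since $\mathrm{Tr}(H^{-1})\le k$, we have $\|H^{1/2}R-H^{-1/2}\|_F^2\le\eta$. By the Cauchy–Schwarz inequality,
$$\mathrm{Tr}(H-R^{-1})=\mathrm{Tr}\big(R^{-1}H^{1/2}(H^{1/2}R-H^{-1/2})\big)=o(n).$$
As $\ell_ih_i=h_i-\ell_i$ and $\mathbb E\sum_ih_i=\mathrm{Tr}B$, this gives
$$\mathbb E\sum_i\ell_ih_i=\mathrm{Tr}H=\mathrm{Tr}(R^{-1})+o(n).\tag{18}$$

The matrix $T$ has eigenvalues $r_j$. Its Schur decomposition gives $T=\sum_jr_jo_jo_j^\top+U$, where $(o_j)$ is an orthonormal basis and $\|U\|_F^2=\|T\|_F^2-\mathrm{Tr}(R^2)$. Identity (2) becomes
$$\mathbb E\sum_i\Big(\|Uu_i\|^2+\frac{z_i^2}{1-\ell_i}\Big)=\eta.\tag{19}$$
Let $p_{ij}=\langle u_i,o_j\rangle^2$ and $e_i=z_i-\langle Uu_i,u_i\rangle$. Then
$$\sum_ip_{ij}=1,\qquad\sum_jp_{ij}=\ell_i,\qquad\sum_jp_{ij}r_j=1-\ell_i+e_i.\tag{20}$$
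By (19), $\mathbb E\sum_ie_i^2\le2\eta$, so $\mathbb E\sum_i|e_i|=o(n)$.

**Uniform integrability.** We show that
$$\limsup_n\mathbb E(h_1-t)_+=O(1/t).\tag{21}$$
By (3), $q_i\le C+2\|Uu_i\|^2+2z_i^2/(1-\ell_i)$. Exchangeability and (19) give $\mathbb E(q_1-C)_+\to0$. Since $B\succeq I_d$, we have $\mathbb E[q_1\mid X_1]\ge\|RX_1\|^2/(n+1)$. By Jensen's inequality, for some constant $C'$,
$$\mathbb E\big(\|X_1\|^2/n-C'\big)_+\to0.\tag{22}$$

For $\lambda>0$, let $Q=(S+\lambda nI_d)^{-1}$ and $Q_i=(S_{-i}+\lambda nI_d)^{-1}$. The Sherman–Morrison formula gives
$$\begin{aligned}\sum_i\langle Q_iRX_i,RX_i\rangle&=\mathrm{Tr}(RQRS)+\sum_i\frac{\langle QRX_i,X_i\rangle^2}{1-\langle QX_i,X_i\rangle}\\&\ge\mathrm{Tr}(R^2)+k-\lambda n\,\mathrm{Tr}\big((I_d+R)^2Q\big).\end{aligned}$$
Here we used $S=Q^{-1}-\lambda nI_d$, the inequality $\mathrm{Tr}(RQRQ^{-1})\ge\mathrm{Tr}(R^2)$, and $x^2/y\ge2x-y$ for $y>0$. Now $\mathbb E\,\mathrm{Tr}\,Q\le\mathrm{Tr}(B)/(n+1)=O(1)$. Taking expectations and subtracting from $\mathrm{Tr}(R^2B)=\mathrm{Tr}(R^2)+k+\eta$, we obtain
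$$\mathbb E\,\mathrm{Tr}(S_{-1}^{-1}-Q_1)=O(\lambda)+o(1).$$
Finally,
$$h_1\le\frac{\|X_1\|^2}{\lambda n}+\langle(S_{-1}^{-1}-Q_1)X_1,X_1\rangle .$$
Together with (22), this proves (21) on taking $\lambda=C'/t$.

**Identification of the law.** Let $\tilde h_i=\min(h_i,t)$. By (20) and the inequality $\tilde h_i(1-\ell_i)\le\ell_i$,
$$\sum_{i,j}p_{ij}\,r_j\Big(\tilde h_i-\frac1{r_j}\Big)^2\le\mathrm{Tr}(R^{-1})-\sum_i\ell_i\tilde h_i+t^2\sum_i|e_i| .$$
By (18), for fixed $t$ the right-hand side has mean at most $o(n)+(n+1)\,\mathbb E(h_1-t)_+$.

Given the sample, draw a pair $(i,j)$ with probability $p_{ij}/d$. Letting $n\to\infty$ and then $t\to\infty$, we deduce from (21) that $h_i-1/r_j\to0$ in probability. Hence $\ell_i-1/(1+r_j)\to0$ in probability. By (20), the index $i$ has law $(\ell_i/d)_i$ and $j$ is uniform. Therefore, for every integer $m\ge0$,
$$\mathbb E[\ell_1^{m+1}]-\frac1{n+1}\sum_j(1+r_j)^{-m}\to0 .$$
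This is the claim for $\varphi(x)=x^{m+1}$. It also holds for $\varphi=1$, because $\sum_j(1+r_j)=n+1$. The Weierstrass approximation theorem concludes the proof. ∎

## 6 Conclusion

The variance inflation caused by a random design can be moved between directions, subject to a single budget. An inflation of $b$ in one direction costs $1/(b-1)$, and the total available is $n-d+1$. This determines the most favorable design for every quadratic loss, up to a constant for all $n\ge d+2$ and asymptotically exactly when $n-d\to\infty$. Gaussian covariates spend the budget evenly, which is the right allocation for prediction but not in general for estimation.

We have not determined the best constants $c_m$, and the proof makes no attempt to optimize the rate at which they tend to $1$. Our designs also depend on $n$. It would be interesting to know how close a single design can come to the bound of Theorem 1 over a whole range of sample sizes.
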